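# Finite Sufficient Information in Dynamic Games with Asymmetric Information: Automata and Undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite, time-homogeneous dynamic games with asymmetric information. We ask which of them have sufficient private information, in the sense of Tavafoghi, Ouyang and Teneketzis, with a finite domain that does not grow with the horizon. Their definition lets the compression depend on time and on the agents' strategies. We show that this freedom is never needed. If $k$ values suffice for every horizon, then one strategy-independent finite automaton, with $k$ private states per agent and a public register, is sufficient for all horizons. For games with rational data, it is decidable whether a given $k$ suffices, and the automaton can be computed. Whether some $k$ suffices is undecidable, even for two agents with binary actions, independent observations, and an uncontrolled state with a strictly positive transition matrix. In that class, no algorithm separates the games that have a sufficient automaton from those in which every exact equilibrium needs exponentially many memory states.

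## I. Introduction

We consider stochastic dynamic games in which each agent accumulates private observations of a controlled Markov system. Tavafoghi, Ouyang and Teneketzis [1] give conditions under which these observations can be compressed into *sufficient private information* $S_t^i$. Their sequential decomposition runs on the common belief about the state and $S_t^1,\dots,S_t^N$. The dimension of this belief stays bounded only when each $S_t^i$ has a finite, time-invariant domain. They exhibit such a domain for several information structures, one at a time.

Two features make it hard to say which games have one. First, sufficiency is circular: an agent must retain what predicts the information retained by the others. Second, the definition in [1] allows the compression to change with time and with the strategy profile, with no regularity. Because of signaling, two histories may be interchangeable under one profile and not under another. A bounded compression therefore need not have a finite description.

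In this paper we ask whether this freedom ever yields a smaller finite domain, and whether one can tell from the description of a game that a finite time-invariant domain exists. The answer to both questions is no. The first answer gives an algorithm that finds a smallest such domain whenever there is one. The second shows that no algorithm can also recognize all the remaining games.

### A. Related Literature

The common information approach to games [3] compresses the common history into a belief. Compression of private information is developed in [1] for games and in [2] for teams. The authors of [2, Sec. VI-A] point out that their approach lacks a constructive algorithm for finding a time-invariant domain. Strategy-independent notions of sufficiency appear in [4] and [5], and approximate ones in [6]. The authors of [5] prove that equilibria exist under their strategy-independent compressions, and show that compressing the common history into a belief can destroy existence. These works take a compression as given, or construct one for particular models. We study its existence and construction for an arbitrary finite model.

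Our positive results use two ideas from verification and automata theory. Termination of a backward iteration through Hilbert's basis theorem appears in [8], [9]. Bell and Smertnig [7] use the irreducible components of an invariant set as the states of an automaton, and decide whether a weighted automaton over a number field is equivalent to a deterministic one. Our problem differs from theirs in two ways. First, the linear system is not given: its dimension and its transitions depend on the compression being sought. Second, one compression must serve a continuum of strategy profiles.

Threshold questions about optimal play are undecidable already for one agent [10]. Such questions concern inequalities, whereas sufficiency is a system of equalities. Letting two observers hold successive configurations of a machine is a device from distributed synthesis [11], [12]; see also [13] on epistemic planning. Our proof combines this device with a contagion argument in the style of [14]. The new difficulty is to obtain exact probabilistic sufficiency on all histories, including the infinitely many that are irrelevant to the computation. A second reduction uses the undecidability of the order problem in automaton groups [15], [16].

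### B. Contribution

For finite time-homogeneous games, we prove that boundedly many values of sufficient private information can always be produced by one strategy-independent automaton (Theorem 1). For rational data, we compute an automaton with the least number of private values whenever one exists (Theorem 2). This supplies the algorithm missing from [2] in the case of finite domains.

We then prove that existence is undecidable, with a gap between finite and exponential memory (Theorem 3). Undecidability also holds for the later definitions of [4] and [5].

### C. Organization

Section II gives the model, and Section III defines compressions and automata. Section IV states the main results. Section V treats other notions of sufficiency and the limits of our results. Section VI draws a consequence for equilibria, and Section VII concludes. Proofs are collected in the Appendix.

### D. Notation

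Subscripts index time, superscripts index agents, and $-i$ denotes the agents other than $i$. We write $[k]=\{1,\dots,k\}$, and $|w|$ for the length of a word. Statements about conditional probabilities refer to conditioning events of positive probability.

A set in $\mathbb R^d$ is *algebraic* if it is the common zero set of a family of real polynomials. A nonempty algebraic set is *irreducible* if it is not the union of two smaller algebraic sets. We use the following standard facts [17]:

- Finite unions, arbitrary intersections and polynomial preimages of algebraic sets are algebraic.
- Every decreasing sequence of algebraic sets is eventually constant.
- Every algebraic set is the union of its finitely many irreducible components.

## II. Model

*1) System dynamics:* There are $N$ agents. At time $t$ the state is $X_t\in\mathcal X$. Agent $i$ observes $Y_t^i\in\mathcal Y^i$ privately, all agents observe $Z_t\in\mathcal Z$, and agent $i$ then chooses $A_t^i\in\mathcal A^i$. The triple $(X_1,Y_1,Z_1)$ has a given law. Given the past, $(X_{t+1},Y_{t+1},Z_{t+1})$ has law $K(\cdot\mid X_t,A_t)$.

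*2) Information structure:* The common history is $C_t=Z_{1:t}$. Agent $i$ knows $H_t^i=(C_t,Y^i_{1:t},A^i_{1:t-1})$. We write $H_t=(H_t^1,\dots,H_t^N)$.

*3) Strategies and utilities:* Under a profile $g$, agent $i$ draws $A_t^i$ from $g_t^i(H_t^i)\in\Delta(\mathcal A^i)$ with independent randomization. The profile is *completely mixed* if every action always has positive probability. Over horizon $T$, agent $i$ maximizes the expectation of $\sum_{t\le T}u^i(X_t,A_t)$.

**Assumption 1** (Finite time-homogeneous game). The sets $\mathcal X,\mathcal Y^i,\mathcal Z,\mathcal A^i$ are finite. These sets, the kernel $K$ and the utilities $u^i$ do not depend on time.

We maintain Assumption 1 throughout. A *game* consists of these data and can be played over any horizon. It is *rational* if all its probabilities and utilities are rational numbers.

## III. Sufficient Information with a Finite Domain

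### A. Sufficient Private Information

A *compression with $k$ values* assigns labels $S_t^i\in[k]$ by
$$
S_1^i=\phi_1^i(Y_1^i;Z_1),\qquad S_{t+1}^i=\phi_{t+1}^i(S_t^i,A_t^i,Y_{t+1}^i;\,C_{t+1},g_{1:t}).
$$
The maps are arbitrary. The compression is *strategy-independent* if they ignore $g$. A profile $g$ is *$S$-based* if every $g_t^i(H_t^i)$ is a function of $(C_t,S_t^i)$.

**Definition 1** (Sufficient private information). A compression is *sufficient for horizon $T$* if the following hold.

- **(S1)** For every $g$ and $t<T$, the law $\mathbb P^g\{S_{t+1},Z_{t+1}\mid H_t,A_t\}$ is a function of $(C_t,S_t,A_t)$.
- **(S2)** For every $S$-based $g$, every $i$ and $t\le T$, the value $\mathbb E^g\{u^i(X_t,A_t)\mid H_t^i,A_t\}$ is a function of $(C_t,S_t^i,A_t)$.
- **(S3)** For every $S$-based $g$, every $i$ and $t\le T$, the law $\mathbb P^g\{S_t^{-i}\mid H_t^i\}$ is a function of $(C_t,S_t^i)$.

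This is [1, Definition 4], except that we let the update consult the entire common history.

Let $\kappa(T)$ be the least $k$ for which some compression with $k$ values is sufficient for horizon $T$. It is finite, because retaining all private information is sufficient. Put $\kappa^*=\sup_T\kappa(T)$. The condition $\kappa^*<\infty$ is a weak form of time invariance, since it allows a different compression for each horizon.

### B. Automata

**Definition 2** (Automaton). An *automaton with $k$ values* has a public register $R_t$ in a finite set $\mathcal R$ and labels $S_t^i\in[k]$. They evolve according to
$$
R_1=\rho_1(Z_1),\qquad R_{t+1}=\rho(R_t,Z_{t+1}),
$$
$$
S_1^i=\phi_1^i(Y_1^i;Z_1),\qquad S_{t+1}^i=\phi^i(S_t^i,A_t^i,Y_{t+1}^i;\,R_t,Z_{t+1}).
$$
The maps depend on neither time nor strategies. The automaton is *sufficient* if its labels are sufficient for every horizon.

Since $R_t$ is a function of $C_t$, the pair $(R_t,S_t^i)$ produced by a sufficient automaton satisfies [1, Definition 4] without our relaxation. Its domain is the fixed finite set $\mathcal R\times[k]$.

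### C. Special Cases

*1) Nested information:* Suppose that agent 1 observes $X_t$, agent 2 has no private observation, and actions are public. As noted in [1], one may take $S_t^1=X_t$ and $S_t^2$ constant. Hence $\kappa^*\le|\mathcal X|$.

*2) Uncontrolled state with hidden actions:* Suppose that actions affect only utilities and that there is no common observation. There is then no signaling, and [1] lists this among the cases where equilibrium existence is immediate. All our undecidability results are proved within this class.

## IV. Main Results

We first express sufficiency through polynomial equations on a space of fixed dimension. This yields the reduction to automata and the algorithm. We then turn to undecidability.

### A. Reduction to Automata

Fix $k$. Let $\Gamma$ be the affine space of real arrays $\gamma=(\gamma^i(a^i\mid s^i))$, with $s^i\in[k]$, that satisfy $\sum_{a^i}\gamma^i(a^i\mid s^i)=1$. Let $\Gamma^+$ be the nonempty open subset of strictly positive arrays. Write $\gamma(a\mid s)=\prod_j\gamma^j(a^j\mid s^j)$. Let $\Phi$ be the finite set of *update rules* $\phi=(\phi^i)$, where $\phi^i:[k]\times\mathcal A^i\times\mathcal Y^i\to[k]$.

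Consider a compression with $k$ values, an $S$-based profile $g$, and a common history $c\in\mathcal Z^t$. At $c$ the agents use some nonnegative $\gamma\in\Gamma$. After the next common observation $z$, the compression uses some $\phi_z\in\Phi$.

To each history $h^i$ and each joint history $h$ with common part $c$, attach the vectors
$$
v(h^i)=\big(\mathbb P^g\{X_t=x,\ S_t^{-i}=s^{-i},\ H_t^i=h^i\}\big)_{x,s^{-i}},
$$
$$
\bar v(h)=\big(\mathbb P^{a_{1:t-1}}\{X_t=x,\ H_t=h\}\big)_x .
$$
In the second line the actions $a_{1:t-1}$ recorded in $h$ are played open loop. The number of these vectors grows with $t$, so we keep only their Gram matrices:
$$
\Omega^{i,s^i}=\sum_{h^i\text{ labeled }s^i}v(h^i)v(h^i)^\top,\qquad 
\bar\Omega^{s}=\sum_{h\text{ labeled }s}\bar v(h)\bar v(h)^\top .
$$
Let $\omega(c)\in\mathbb R^d$ list all these matrices. The dimension $d$ depends only on the game and on $k$.

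**Lemma 1** (Polynomial form of sufficiency). There are polynomial maps $F_{z,\phi}:\mathbb R^d\times\Gamma\to\mathbb R^d$ and polynomials $D$ and $D_{z,\phi}$, determined by the game and $k$, with the following properties in the situation above.

1. $\omega(c,z)=F_{z,\phi_z}(\omega(c),\gamma)$.
2. (S2) and (S3) hold at $c$ under $g$ if and only if $D(\omega(c),\gamma)=0$.
3. If $g$ is completely mixed, (S1) holds at $c$ under $g$ if and only if $D_{z,\phi_z}(\omega(c))=0$ for all $z$.

Moreover, for a strategy-independent compression, (S1) under one completely mixed profile implies (S1) under every profile.

We now define the set $V_n$ of points from which sufficiency can be maintained for $n$ periods:
$$
V_1=\{\omega:\ D(\omega,\gamma)=0\text{ for all }\gamma\in\Gamma\},
$$
$$
V_{n+1}=\{\omega\in V_1:\ \forall\gamma\in\Gamma\ \ \forall z\ \ \exists\phi\in\Phi:\ D_{z,\phi}(\omega)=0,\ F_{z,\phi}(\omega,\gamma)\in V_n\}.\tag{1}
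$$
In (1) the update rule is chosen after $\omega$ and $\gamma$, which is how dependence on strategies enters. The second part of the next lemma reverses this order.

**Lemma 2** (Uniform update rules).

1. The sets $V_n$ are algebraic and decreasing, and $V_{n_0+1}=V_{n_0}$ for some $n_0$. They are unchanged if $\gamma$ is restricted to $\Gamma^+$ in their definition.
2. For every irreducible component $U$ of $V_{n+1}$ and every $z$, there are $\phi\in\Phi$ and an irreducible component $U'$ of $V_n$ such that $D_{z,\phi}$ vanishes on $U$ and $F_{z,\phi}(U\times\Gamma)\subseteq U'$.

**Theorem 1** (Automata suffice). Fix a game and an integer $k$.

1. If $\kappa(T)\le k$, some strategy-independent compression with $k$ values is sufficient for horizon $T$.
2. There is a horizon $T_0$, depending on the game and $k$, for which the following are equivalent:
   - (a) $\kappa(T_0)\le k$;
   - (b) $\kappa^*\le k$;
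   - (c) there is a sufficient automaton with $k$ values.

The public register of this automaton names an irreducible component that contains $\omega(C_t)$. The point $\omega(C_t)$ depends on the strategies, but the named component does not.

**Theorem 2** (Construction). There is an algorithm that, given a rational game and an integer $k$, decides whether $\kappa^*\le k$. If so, it outputs a sufficient automaton with $k$ values.

Running this algorithm for $k=1,2,\dots$ finds $\kappa^*$, and an automaton attaining it, whenever $\kappa^*<\infty$.

### B. Undecidability

In a game without common observations, we say that $g^i$ *has $k$ memory states* if there are maps $\mu_t$ with values in $[k]$ such that
$$
L_1=\mu_1(Y_1^i),\qquad L_{t+1}=\mu_{t+1}(L_t,A_t^i,Y_{t+1}^i),
$$
and $g_t^i(H_t^i)$ depends only on $t$ and $L_t$. These maps may be tailored to the horizon and the equilibrium. They need not satisfy any sufficiency condition.

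**Theorem 3** (Finite versus exponential memory). From a Turing machine $M$ one can compute a rational game $\mathsf G_M$ with two agents, binary actions and no common observation. Its state is an uncontrolled Markov chain with strictly positive initial law and transition matrix. Its private observations are uniform and independent across agents and time. Moreover:

1. If $M$ halts on the blank tape, $\mathsf G_M$ has a sufficient automaton. A fixed pure function of its labels is a Bayesian Nash equilibrium for every horizon.
2. If $M$ does not halt, then $\kappa(T)\ge2^{\lfloor T/2\rfloor-1}$ for all $T$. In every Bayesian Nash equilibrium of horizon $T$, each agent needs at least $2^{\lfloor T/2\rfloor-1}$ memory states.

These games satisfy the full-support assumptions of [1]. In each period an agent sees a letter and a fair coin. When his recent letters spell a machine configuration, his utility depends on whether the other agent, holding the next configuration, responds to her own coin. One configuration forces a response, and the obligation spreads to every configuration that leads to it. At all other configurations the coin can be forgotten, and the interaction then averages to exactly zero.

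**Corollary 1.** The set of rational games with $\kappa^*<\infty$ is complete for the recursively enumerable sets, and is therefore undecidable. No computable function of the game's description bounds $\kappa^*$ whenever it is finite. Both statements hold within the class of Theorem 3.

## V. Discussion

Undecidability does not depend on the particular conditions (S1)–(S3). Consider any notion of recursively updated compression that accepts the automaton of Theorem 3 and guarantees an equilibrium in compressed strategies. By Theorem 3, the existence of bounded compressions of that kind is undecidable.

This applies to the *mutually sufficient information* of [5]. That notion requires an agent's compressed information and action to determine his expected utility and the law of his next compressed information, whenever the others use compressed strategies. Our automaton has this property by the proof of Corollary 2 below. Equilibria in such strategies exist by [5, Theorem 1].

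The definition in [4] makes no reference to utilities and needs a separate argument. It replaces (S1)–(S3) by one condition:

- **(B)** For every $S$-based $g$, every $i$ and $t\le T$, the law $\mathbb P^g\{X_t,S_t^{-i}\mid H_t^i\}$ is a function of $(C_t,S_t^i)$.

Define $\kappa_B^*$ from (B) as we defined $\kappa^*$.

An *invertible Mealy automaton* has a finite state set, an initial state $q_0$, a finite alphabet $\Sigma$, a transition map $\delta(q,b)$, and an output map $\lambda(q,b)$ that is a permutation of $\Sigma$ for each $q$. Reading letters and writing outputs, it defines a length-preserving bijection $f$ of words that commutes with taking prefixes. It is undecidable whether $f^n$ is the identity for some $n\ge1$ [15, Theorem 1.1], [16]. Those papers state this for products of generators and their inverses, and an automaton for such a product is computable.

**Theorem 4** (Sufficiency for beliefs).

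1. Theorems 1 and 2 hold with (B) in place of (S1)–(S3).
2. From an invertible Mealy automaton defining $f$, one can compute a rational game with two agents, one action each and no common observation, such that
$$
\kappa_B^*<\infty\iff\kappa^*<\infty\iff f\text{ has finite order}.
$$
In particular, finiteness of $\kappa_B^*$ is undecidable.

Our results have three limits. First, they concern finite domains, and say nothing about compression into a continuum such as a simplex of private beliefs. Second, they concern exact sufficiency and exact equilibria. The incentives in Theorem 3 decay exponentially with the length of a configuration, so its lower bound is not claimed for approximate equilibria. Third, the games of Theorem 4 have zero transition probabilities. We do not know whether finiteness of $\kappa_B^*$ is decidable for strictly positive kernels. We also leave open the case in which only one agent has private information.

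## VI. Existence of Equilibria

The existence theorems of [5] require a strategy-independent compression. Theorem 1 provides one without increasing the number of private values.

**Corollary 2.** Suppose that $\kappa^*\le k$. There is an automaton with $k$ values such that, for every horizon, some sequential equilibrium uses only $(C_t,S_t^i)$ for agent $i$ at time $t$.

The common history is retained here. In general it cannot be replaced by the common belief [5].

## VII. Conclusion

A finite time-homogeneous game has sufficient private information with boundedly many values exactly when it has a sufficient automaton. For rational games, an automaton with the least number of private values can be found whenever one exists. Its absence cannot be recognized in general, even with two agents, no signaling and strictly positive transitions. Hence every decidable sufficient condition for a finite time-invariant domain misses some games that have one.

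## Appendix

**Proof of Lemma 1.** Extend a history $h^i$ with label $s^i$ by $(a^i,y^i,z)$. Its vector becomes $\Lambda v(h^i)$, where
$$
\Lambda[(x',s'^{-i}),(x,s^{-i})]=\sum_{a^{-i},y^{-i}}\gamma(a\mid s)\,K(x',y,z\mid x,a)\prod_{j\ne i}\mathbf 1\{s'^j=\phi_z^j(s^j,a^j,y^j)\}.
$$
This matrix is polynomial in $\gamma$ and depends on $h^i$ only through $s^i$. The new matrix $\Omega^{i,s'^i}$ is the sum of $\Lambda\Omega^{i,s^i}\Lambda^\top$ over the triples $(s^i,a^i,y^i)$ that $\phi_z^i$ sends to $s'^i$.

Likewise, extending $h$ by $(a,y,z)$ multiplies $\bar v(h)$ by the matrix $(K(x',y,z\mid x,a))_{x',x}$. The matrices $\bar\Omega^s$ therefore update in the same way. This proves part 1.

Each sufficiency condition at $c$ is a finite list of statements of one form. For two linear forms $\ell$ and $m$, the ratio $\ell(v)/m(v)$ must be the same for all vectors with a given label and $m(v)\ne0$. The forms are as follows.

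- For (S3), fix $s^{-i}$. Take $\ell(v)=\sum_xv(x,s^{-i})$, and let $m(v)$ be the sum of all entries.
- For (S2), fix $a$. Take
$$
\ell(v)=\sum_{x,s^{-i}}v(x,s^{-i})\gamma(a\mid s)u^i(x,a),\qquad m(v)=\sum_{x,s^{-i}}v(x,s^{-i})\gamma(a\mid s).
$$
- For (S1), fix $(a,z,s')$. Take
$$
\ell(\bar v)=\sum_{x,x',y}\bar v(x)K(x',y,z\mid x,a)\mathbf 1\{\phi_z(s,a,y)=s'\},\qquad m(\bar v)=\sum_x\bar v(x).
$$

To justify the last case, note that $\mathbb P^g\{x,h,a\}$ equals $\bar v(h)(x)$ times a product of action probabilities that does not involve $x$. This product cancels in the conditional probability. It is always positive when $g$ is completely mixed. The same observation proves the final assertion of the lemma.

In all three cases, $m(v)=0$ implies $\ell(v)=0$ for the nonnegative vectors concerned. The ratio is therefore constant if and only if $\ell(v)m(v')=\ell(v')m(v)$ for all pairs with the given label. If $\Omega$ is the Gram matrix of that label, Lagrange's identity gives
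$$
(\ell^\top\Omega\ell)(m^\top\Omega m)-(\ell^\top\Omega m)^2=\tfrac12\sum_{v,v'}\big(\ell(v)m(v')-\ell(v')m(v)\big)^2 .
$$
The left side is polynomial in $(\omega,\gamma)$. Let $D$ be the sum of the squares of these left sides over the statements for (S2) and (S3). Define $D_{z,\phi}$ in the same way from the statements for (S1) with the given $z$ and $\phi_z=\phi$. ∎

**Proof of Lemma 2.** The set $V_1$ is algebraic. If $V_n$ is algebraic, so is
$$
\bigcap_z\ \bigcup_{\phi\in\Phi}\{(\omega,\gamma):D_{z,\phi}(\omega)=0,\ F_{z,\phi}(\omega,\gamma)\in V_n\}.
$$
Intersecting its sections over all $\gamma$, and then with $V_1$, gives $V_{n+1}$. Hence $V_{n+1}$ is algebraic.

For fixed $\omega$, the conditions on $\gamma$ define an algebraic subset of $\Gamma$. If this subset contains the open set $\Gamma^+$, it is all of $\Gamma$. Finally, $V_2\subseteq V_1$ and the operation (1) is monotone. The sequence therefore decreases and stabilizes.

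For part 2, we first check that $U\times\Gamma$ is irreducible. Suppose two algebraic sets cover it. Each fiber $\{\omega\}\times\Gamma$ is irreducible, so it lies in one of them. The two resulting sets of points $\omega$ are algebraic and cover $U$. One of them thus contains $U$.

Now fix $z$. By (1), $U\times\Gamma$ is covered by the finitely many algebraic sets
$$
\{(\omega,\gamma):D_{z,\phi}(\omega)=0,\ F_{z,\phi}(\omega,\gamma)\in U'\},
$$
where $\phi\in\Phi$ and $U'$ is a component of $V_n$. By irreducibility it lies in one of them. ∎

**Proof of Theorem 1.** At time 1, the point $\omega(z)$ depends only on $z$ and the initial rule $\phi_1(\cdot\,;z)$. Say that the game *starts in* $V$ if, for every $z$, some initial rule gives $\omega(z)\in V$.

*Step 1: if $\kappa(T)\le k$, the game starts in $V_T$.* Fix a compression with $k$ values that is sufficient for horizon $T$. We claim that $\omega(c)\in V_{T-t+1}$ for every completely mixed $S$-based $g_{1:t-1}$ and every $c\in\mathcal Z^t$. We use backward induction on $t$.

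Take any $\gamma\in\Gamma^+$. The labels at time $t$ are already fixed by $g_{1:t-1}$. Let the agents use $\gamma$ at time $t$ after every common history, and play uniformly afterwards. This profile is completely mixed and $S$-based. Lemma 1 gives $D(\omega(c),\gamma)=0$.

If $t<T$, let $\phi_z$ be the rule that the compression uses after $(c,z)$ under this profile. Lemma 1 gives $D_{z,\phi_z}(\omega(c))=0$. The induction hypothesis gives $F_{z,\phi_z}(\omega(c),\gamma)\in V_{T-t}$. Since $\gamma\in\Gamma^+$ was arbitrary, Lemma 2(1) proves the claim.

*Step 2: if the game starts in $V_T$, a strategy-independent compression is sufficient for horizon $T$.* For each $z$, choose an initial rule and a component $U(z)$ of $V_T$ that contains $\omega(z)$. Suppose that a component $U(c)$ of $V_{T-t+1}$ has been chosen, with $t<T$. For each $z$, Lemma 2(2) supplies an update rule and a component $U(c,z)$ of $V_{T-t}$. None of these choices involves strategies.

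Under any $S$-based profile, Lemma 1(1) and induction give $\omega(c)\in U(c)\subseteq V_1$ for all $c$. Lemma 1(2) then gives (S2) and (S3). Lemma 1(3) gives (S1) under the uniform profile, and hence under all profiles. Steps 1 and 2 prove part 1.

*Step 3: the automaton.* Put $T_0=n_0$. Clearly (c) implies (b), and (b) implies (a). Assume (a), so that the game starts in $V_{n_0}$. Let $\mathcal R$ be the set of irreducible components of $V_{n_0}=V_{n_0+1}$.

For each $(U,z)\in\mathcal R\times\mathcal Z$, Lemma 2(2) supplies a rule $\phi(\cdot\,;U,z)$ and a component $\rho(U,z)\in\mathcal R$. Choose the initial rules, and components $\rho_1(z)$ containing $\omega(z)$, as in Step 2. The induction of Step 2 now gives $\omega(C_t)\in R_t$ at all times. The automaton is therefore sufficient. ∎

**Proof of Theorem 2.** For a rational game, the polynomials of Lemma 1 have computable rational coefficients. Thus (1) gives a first-order formula over the reals for each $V_n$. Sentences of this kind are decidable [18].

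Test $V_{n+1}=V_n$ for $n=1,2,\dots$ until equality holds, which happens by Lemma 2. Then test whether the game starts in $V_n$, by trying the finitely many initial rules. By the proof of Theorem 1, this decides whether $\kappa^*\le k$.

If the answer is yes, enumerate the automata with $k$ values and test each as follows. For $r\in\mathcal R$, put $V_1(r)=V_1$. Define $V_{n+1}(r)$ by (1), with $\phi$ fixed to $\phi(\cdot\,;r,z)$ and $V_n$ replaced by $V_n(\rho(r,z))$.

The two inductions in the proof of Theorem 1 apply with these prescribed rules. They show that the automaton is sufficient for horizon $T$ if and only if $\omega(z)\in V_T(\rho_1(z))$ for all $z$. The finite tuple of algebraic sets $(V_n(r))_r$ decreases, so it stabilizes, and stabilization can again be detected. Each test thus terminates. By Theorem 1, some automaton passes. ∎

For Theorem 3 we need a system of words. A *code* is a word that begins with the letter $\#$ and contains no other $\#$.

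**Lemma 3.** From $M$ one can compute an alphabet $\Sigma\supseteq\{\#,0,1,e\}$, a partial map $p$ from codes to codes, signs $\varepsilon(w)\in\{\pm1\}$ on its domain, and a code $w_*$ outside its domain, with the properties below. Let $\mathcal W$ be the set of codes $w$ with $p^n(w)=w_*$ for some $n\ge0$. This $n$ is unique, and we put $\operatorname{sgn}(w)=\prod_{l<n}\varepsilon(p^l(w))$.

1. We have $|p(w)|\le|w|$. A computable finite automaton reads a code $w$ and a word $w'$ of equal length in parallel. It outputs $\varepsilon(w)$ if $p(w)$ is defined and is a suffix of $w'$, and $0$ otherwise.
2. If $M$ halts, $\mathcal W$ is finite.
3. If $M$ does not halt, then $\#\mathbf b\mathbf b'e\in\mathcal W$ for all $r\ge1$ and $\mathbf b,\mathbf b'\in\{0,1\}^r$. Its sign is $+1$ if and only if $\mathbf b=\mathbf b'$.

*Proof.* We may assume that $M$ has a one-way infinite tape. We build a deterministic machine $M'$ with a finite tape. Its head senses both ends. It never adds a cell, but it may delete the leftmost cell while scanning it. It has two routines.

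*Comparison.* Started in state $e$ on the last cell, $M'$ tests whether the tape consists of two equal binary words. If not, it passes exactly once through a state *flip*, which is used nowhere else. It then begins a round.

*Round.* A round starts on the leftmost of $n$ cells, whose contents may be arbitrary. The machine overwrites the tape and simulates $M$ on blank input for $n-1$ steps, using extra tracks for bookkeeping. If $M$ has halted, $M'$ stops in a rejecting state. Otherwise, if $n=1$, it erases the cell and stops in an accepting state. If $n>1$, it deletes the leftmost cell. Every deleting transition begins a new round.

Encode a configuration by $\#$ followed by the tape, with the state inserted to the right of the scanned cell. Let $p$ be the successor map on all configurations, reachable or not. Let $\varepsilon(w)=-1$ exactly when the state is *flip*. Let $w_*$ encode the accepting configuration with one blank cell.

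When $w$ and $p(w)$ are aligned at their right ends, they differ only in a bounded window around the state symbol. The change there is given by the finite transition table. This proves part 1.

Suppose $M$ halts after $m$ steps, and let $w\in\mathcal W$ have $n\ge2$ cells. Its run must delete a cell. The first deletion starts a round on $n-1$ cells, and this round does not reject. Hence $n-2<m$, which proves part 2.

If $M$ does not halt, no round rejects or visits *flip*. Part 3 then follows from the comparison routine. ∎

**Proof of Theorem 3.** We write $j$ for the agent other than $i$.

*Step 1: the game.* Agent $i$ observes $Y_t^i=(B_t^i,\xi_t^i)\in\Sigma\times\{\pm1\}$. All letters and signs are independent and uniform. His *current word* $W_t^i$ is the suffix of $B^i_{1:t}$ that starts at its last $\#$. It is empty if there is no $\#$. Actions lie in $\{\pm1\}$.

By Lemma 3, there is a finite automaton $(\mathcal Q,q_0,\delta)$ on pairs of letters with two output maps $\alpha$ and $\beta$. After it reads $(w,w')$ with $w$ a code, $\alpha$ equals $\mathbf 1\{w=w_*\}$ and $\beta$ is the output in Lemma 3(1).

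For each $i$, the state contains a hidden register $(Q_t^i,\sigma_t^i)\in\mathcal Q\times\{\pm1\}$, which is uniform at time 0. In each period, independently with probability $1/2$, this register is *scrambled*, that is, redrawn uniformly. Otherwise,
$$
(Q_t^i,\sigma_t^i)=\begin{cases}(\delta(q_0,B_t^i,B_t^j),\ +1)&\text{if }B_t^i=\#,\\ (\delta(Q_{t-1}^i,B_t^i,B_t^j),\ \sigma_{t-1}^i)&\text{if }B_t^i\ne\#.\end{cases}
$$
Let $X_t$ consist of both observations and both registers. It is an uncontrolled Markov chain, and all its initial and transition probabilities are positive. The utilities are
$$
u^i(X_t,a)=a^i\xi_t^i\sigma_t^i\big[\alpha(Q_t^i)+\beta(Q_t^i)\,a^j\xi_t^j\big].
$$
Under every profile, $(H_t^1,A_t^1)$ and $(H_t^2,A_t^2)$ are independent. Given the observations, the actions are independent of the registers.

We claim that, with $w=W_t^i$,
$$
\mathbb E\{u^i(X_t,a)\mid H_t\}=2^{-|w|}a^i\xi_t^i\Big[\mathbf 1\{w=w_*\}+\varepsilon(w)\mathbf 1\{W_t^j=p(w)\}\,a^j\xi_t^j\Big],\tag{2}
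$$
where the second term is zero if $p(w)$ is undefined.

Suppose $w$ is nonempty. With probability $2^{-|w|}$, register $i$ is not scrambled in the last $|w|$ periods. Then $\sigma_t^i=1$, and the automaton has read $w$ alongside the last $|w|$ letters of agent $j$. These letters end with $p(w)$ exactly when $W_t^j=p(w)$. In every other case, including empty $w$, the sign $\sigma_t^i$ was drawn at the last scramble or at time 0. It is then fair and independent of $(Q_t^i,H_t)$, so it contributes zero. This proves (2).

*Step 2: $M$ halts.* Let $n_1$ be the greatest length of a word in $\mathcal W$. Let $S_t^i$ record $W_t^i$ if $1\le|W_t^i|\le n_1$, and a null symbol otherwise. In addition, let it record $\xi_t^i$ exactly when $W_t^i\in\mathcal W$.

This statistic has finitely many values, and $S_{t+1}^i$ is a fixed function of $(S_t^i,Y_{t+1}^i)$. Condition (S1) holds because $Y_{t+1}$ is independent of the past. Condition (S3) holds because the agents' histories are independent.

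For (S2), we show that $\mathbb E\{u^i(X_t,a)\mid H_t^i,S_t^j\}$ is a function $\psi(S_t^i,S_t^j,a)$. If $w\in\mathcal W$, then $w=w_*$ or $p(w)\in\mathcal W$, so the two labels determine the right side of (2).

If $w\notin\mathcal W$, then $w\ne w_*$, and $p(w)$ is undefined or outside $\mathcal W$. On the event $W_t^j=p(w)$, reversing $\xi_t^j$ preserves both probability and the label $S_t^j$. The conditional expectation is therefore zero. The label $S_t^i$ tells which of the two cases holds.

Under an $S$-based profile, independence now gives
$$
\mathbb E\{u^i(X_t,A_t)\mid H_t^i,A_t=a\}=\sum_{s^j}\mathbb P\{S_t^j=s^j\mid A_t^j=a^j\}\,\psi(S_t^i,s^j,a).
$$
This is (S2), so the automaton is sufficient.

Let each agent play $\operatorname{sgn}(W_t^i)\xi_t^i$ when $W_t^i\in\mathcal W$, and $+1$ otherwise. By (2), this maximizes his current expected utility in the first case, and both actions give zero in the second. Actions affect neither the state nor anyone's observations. The profile is thus an equilibrium for every horizon, which proves part 1.

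*Step 3: contagion.* Call a profile *stable at $t$* if, for both agents and almost surely, $A_t^i$ maximizes
$$
a^i\mapsto\mathbb E\{u^i(X_t,(a^i,A_t^j))\mid H_t^i\}.\tag{3}
$$
This expression depends on $H_t^i$ only through the observations, whose law agent $i$ cannot affect. He can maximize it in all periods at once. Hence every Bayesian Nash equilibrium is stable at every $t\le T$.

We claim that, in a profile stable at $t$,
$$
A_t^i=\operatorname{sgn}(w)\,\xi_t^i\quad\text{almost surely on }\{W_t^i=w\}\tag{4}
$$
for both agents and all $w\in\mathcal W$ with $|w|\le t$.

We use induction on the number of steps from $w$ to $w_*$. For $w=w_*$, expression (3) equals $2^{-|w|}a^i\xi_t^i$. For any other $w\in\mathcal W$, apply (2), independence, and the induction hypothesis for agent $j$ at $p(w)$. Expression (3) then equals
$$
2^{-|w|}\,|\Sigma|^{-|p(w)|}\,\varepsilon(w)\operatorname{sgn}(p(w))\,a^i\xi_t^i .
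$$
In both cases the unique maximizer is $\operatorname{sgn}(w)\xi_t^i$.

*Step 4: memory when $M$ does not halt.* Put $r=\lfloor T/2\rfloor-1$ and $t=2r+2\le T$. We may assume $r\ge1$. Suppose a profile is stable at $t$ and $g^i_{1:t}$ has $k$ memory states. For each $\mathbf b\in\{0,1\}^r$, choose a history of agent $i$ at time $r+1$ that has positive probability and letters $\#\mathbf b$.

Suppose the histories for $\mathbf b\ne\mathbf b'$ give the same memory state. Extend both by the letters $\mathbf be$, with all signs equal to $+1$. At each step, use the same action of positive probability in both histories. This is possible because their memory states remain equal.

The resulting histories have positive probability and the same action distribution at time $t$. Their current words are $\#\mathbf b\mathbf be$ and $\#\mathbf b'\mathbf be$. By Lemma 3(3) and (4), the first requires action $+1$ and the second requires $-1$. This contradiction shows that $k\ge2^r$, which proves the claim about equilibria.

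*Step 5: the bound on $\kappa(T)$.* Take any compression with $k$ values that is sufficient for horizon $T$. Let both agents play uniformly before time $t=2r+2$. This fixes the label updates through time $t$. The finite Bayesian game at time $t$ in which agent $i$ knows only $S_t^i$ has a mixed equilibrium $\gamma$.

Apply (S2) to the $S$-based profile in which, at time $t$, agent $i$ plays uniformly and agent $j$ uses $\gamma^j$. Since $A_t^j$ is independent of $H_t^i$, it follows that (3) depends on $H_t^i$ only through $S_t^i$. A best response given the label is therefore a best response given the history.

Uniform play followed by $\gamma$ is thus stable at $t$, and the labels serve as $k$ memory states. Step 4 gives $k\ge2^r$. ∎

**Proof of Corollary 1.** Running Theorem 2 for $k=1,2,\dots$ shows that the set is recursively enumerable. The map $M\mapsto\mathsf G_M$ reduces the halting problem to it. If a computable bound on finite values of $\kappa^*$ existed, one call to Theorem 2 with that bound would decide whether $M$ halts. ∎

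**Proof of Theorem 4.** For part 1, condition (B) has the ratio form used in Lemma 1. Take $\ell$ to be a coordinate of $v$, and $m$ the sum of its coordinates. Define $D$ from these forms and put $D_{z,\phi}=0$. The remaining proofs are unchanged.

For part 2, draw two independent fair bits $\theta^1,\theta^2$ once. Let the letters $B_t$ be independent and uniform on $\Sigma$. Put $Q_1=q_0$, $Q_{t+1}=\delta(Q_t,B_t)$, and $X_t=(\theta^1,\theta^2,Q_t,B_t)$. The observations are
$$
Y_t^1=(\theta^1,B_t),\qquad Y_t^2=\begin{cases}(\theta^2,B_t)&\text{if }\theta^1=\theta^2,\\(\theta^2,\lambda(Q_t,B_t))&\text{if }\theta^1\ne\theta^2.\end{cases}
$$
Agent $i$'s utility is an injective integer-valued function of $Y_t^i$. With one action per agent, (B) implies (S2) and (S3).

A history is a pair $h=(\theta,w)\in\{0,1\}\times\Sigma^t$. Put $\hat f(\theta,w)=(1-\theta,f(w))$. Given $H_t^1=h$, the other history is $h$ or $\hat fh$, each with probability $1/2$. Given $H_t^2=h$, it is $h$ or $\hat f^{-1}h$, each with probability $1/2$, because $f$ preserves the uniform law on $\Sigma^t$.

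*Boundedness implies finite order.* Suppose a compression with $k$ values satisfies (S2) and (S3) at time $t$. Write $h\sim_ih'$ if agent $i$ gives $h$ and $h'$ the same label. By (S2), a label determines the bit and the last letter.

Suppose $h\sim_1h'$. By (S3), agent 2's labels for $h,\hat fh$ agree, as an unordered pair, with her labels for $h',\hat fh'$. The bits determine the matching, so $h\sim_2h'$ and $\hat fh\sim_2\hat fh'$. In the same way, $h\sim_2h'$ implies $h\sim_1h'$ and $\hat f^{-1}h\sim_1\hat f^{-1}h'$.

The two relations therefore coincide, and $\hat f$ permutes their at most $k$ classes. Hence $\hat f^{k!}$ fixes every class, so $f^{k!}$ preserves the last letter of every word of length $t$. If $k$ values suffice for all horizons, this holds for every $t$. Since $f$ commutes with taking prefixes, $f^{k!}$ is the identity.

*Finite order implies boundedness.* Suppose $f^n$ is the identity. Let $\chi(w)$ be the pair consisting of the automaton's state before the last letter of $w$, and that letter. Both agents use the finite statistic
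$$
S(\theta,w)=\big(\theta,\ (\chi(f^lw))_{l\in\mathbb Z/n}\big).
$$
On a new letter $b$, set $q^{(l)}=\delta(\chi(f^lw))$, $b_0=b$ and $b_{l+1}=\lambda(q^{(l)},b_l)$. The new entries are $(q^{(l)},b_l)$ for $0\le l<n$. Thus $S$ is produced by an automaton.

The values $S(\hat fh)$ and $S(\hat f^{-1}h)$ are obtained from $S(h)$ by reversing the bit and shifting the index. Also, $X_t$ is a function of the two agents' labels. These two facts give (B), and hence (S2) and (S3). The second fact and the Markov property give (S1). ∎

**Proof of Corollary 2.** Take the automaton of Theorem 1. Fix $S$-based strategies for the agents other than $i$. Agent $i$'s conditional beliefs do not depend on his own strategy, since his action probabilities cancel in Bayes' rule. We may therefore compute them with agent $i$ playing uniformly.

By (S3), the law of $(S_t^{-i},A_t^{-i})$ given $(H_t^i,A_t^i)$ depends only on $(C_t,S_t^i)$. Average (S1) and (S2) over this law. It follows that agent $i$'s expected utility and the law of $(C_{t+1},S_{t+1}^i)$ depend only on $(C_t,S_t^i,A_t^i)$.

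Thus $(C_t,S_t^i)$ is mutually sufficient information in the sense of [5, Definition 4]. By [5, Theorem 3], every finite-horizon finite game with mutually sufficient information has a sequential equilibrium based on that information. ∎
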